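# A Short Proof of the Kernel-Free Formula for Conditional Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Fukumizu, Gretton, Sun and Schölkopf that the Hilbert-Schmidt norm of the normalized conditional cross-covariance operator is determined by the probability densities alone. The proof turns the operator into a function with the same norm, and identifies that function by integrating it over rectangles. It uses no eigenfunctions, no complete system on the product space, and no expansion of the square. It also shows that the Hilbert-Schmidt hypotheses of the theorem can be dropped. As a complement, we prove consistency of the empirical operator under a moment condition, and show that such a condition is needed.

## 1 Introduction

A dependence measure built from reproducing kernel Hilbert spaces (RKHSs) will in general change when the kernels change. The main theorem of Fukumizu, Gretton, Sun and Schölkopf [8, Theorem 4] gives an exception. For sufficiently rich RKHSs, the squared Hilbert-Schmidt (HS) norm of the normalized conditional cross-covariance operator equals a chi-square type integral, in which no kernel appears.

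The link between mean square contingency and canonical correlations goes back to Lancaster [12] and Rényi [14], and it was used in [5] to give a sufficient condition for the normalized operator to be Hilbert-Schmidt. Partial covariance operators have also been defined directly on $L^2$ spaces [4]. The only earlier proof of the conditional formula known to us is that of [8]. It diagonalizes the marginal covariance operators, builds a complete system on the product space from the rescaled eigenfunctions, splits the squared norm into three series, and evaluates each by expanding density ratios.

In this paper, we argue in the opposite direction and construct the density from the operator. The square root of a covariance operator extends continuously to $L^2$, so the equation defining the normalized operator can be tested on indicator functions. One calculation on rectangles then gives the formula. The whole proof consists of Lemma 1 and Theorem 2. Its tools are classical and are credited where they appear; our contribution is the shorter route. Sections 2.4 and 3 contain complements on which this proof does not depend.

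## 2 From kernel operators to densities

Let $X,Y,Z$ be random variables on measurable spaces $\mathcal X,\mathcal Y,\mathcal Z$. We write $\pi=P_X\otimes P_Y$ for the product of the laws of $X$ and $Y$, $L^2_0(P)$ for the mean-zero subspace of $L^2(P)$, and $\chi_A$ for the indicator of $A$. Inner products are denoted by $(\cdot,\cdot)$ in $L^2$ spaces and by $\langle\cdot,\cdot\rangle$ in RKHSs. The range of an operator $T$ is $\mathcal R(T)$, and CONS stands for complete orthonormal system.

### 2.1 The normalized operators

We recall the definitions of [8]. Let $\mathcal H_{\mathcal X},\mathcal H_{\mathcal Y},\mathcal H_{\mathcal Z}$ be real RKHSs whose kernels are measurable and satisfy

(A-1) $\qquad E[k_{\mathcal X}(X,X)],\quad E[k_{\mathcal Y}(Y,Y)],\quad E[k_{\mathcal Z}(Z,Z)]\quad$ are finite.

Since $f(x)^2\le\|f\|^2k_{\mathcal X}(x,x)$, the space $\mathcal H_{\mathcal X}$ maps continuously into $L^2(P_X)$, and likewise for the others. The *cross-covariance operator* is given by

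$$\langle g,\Sigma_{YX}f\rangle=\mathrm{Cov}[f(X),g(Y)]\qquad(f\in\mathcal H_{\mathcal X},\ g\in\mathcal H_{\mathcal Y}).\tag{1}$$

Put $\mathcal K_X=\overline{\mathcal R(\Sigma_{XX})}=\overline{\mathcal R(\Sigma_{XX}^{1/2})}$. The *normalized cross-covariance operator* $V_{YX}$ is the unique bounded operator [1] that vanishes on $\mathcal K_X^\perp$, takes values in $\mathcal K_Y$, and satisfies

$$\Sigma_{YX}=\Sigma_{YY}^{1/2}V_{YX}\Sigma_{XX}^{1/2}.\tag{2}$$

The same notation applies to the other pairs of variables. The conditional operator is

$$V_{YX|Z}=V_{YX}-V_{YZ}V_{ZX}.$$

It also vanishes on $\mathcal K_X^\perp$ and takes values in $\mathcal K_Y$. Its squared HS norm is therefore the sum of its squared matrix entries in any CONSs of $\mathcal K_X$ and $\mathcal K_Y$.

### 2.2 Extension to square integrable functions

We use the richness of the kernels in the following form.

(A-2) $\qquad\mathcal H_{\mathcal X}+\mathbb R$, $\mathcal H_{\mathcal Y}+\mathbb R$, $\mathcal H_{\mathcal Z}+\mathbb R$ are dense in $L^2(P_X)$, $L^2(P_Y)$, $L^2(P_Z)$, respectively.

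**Lemma 1.** *Under (A-1) and (A-2), $\Sigma_{XX}^{1/2}$ extends to a bounded operator $S_X$ on $L^2(P_X)$ which annihilates constants and maps $L^2_0(P_X)$ isometrically onto $\mathcal K_X$. The same holds for $Y$ and $Z$. For all $f\in L^2(P_X)$ and $g\in L^2(P_Y)$,*

$$\langle S_Yg,V_{YX|Z}S_Xf\rangle=E[f(X)g(Y)]-E\big[E[f(X)|Z]\,E[g(Y)|Z]\big].\tag{3}$$

*Proof.* For $f\in\mathcal H_{\mathcal X}$ and $c\in\mathbb R$, Eq. (1) gives

$$\|\Sigma_{XX}^{1/2}f\|^2=\mathrm{Var}[f(X)]\le\|f+c\|_{L^2(P_X)}^2 .$$

Thus $f+c\mapsto\Sigma_{XX}^{1/2}f$ is well defined and bounded on a dense subspace of $L^2(P_X)$. Its continuous extension $S_X$ satisfies $\|S_Xf\|^2=\mathrm{Var}[f(X)]$, so it annihilates constants and is isometric on $L_0^2(P_X)$. Its range is then closed, and hence equals $\mathcal K_X$. By Eqs. (1), (2) and continuity,

$$\langle S_Yg,V_{YX}S_Xf\rangle=\mathrm{Cov}[f(X),g(Y)]\tag{4}$$

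for all square integrable $f$ and $g$, and similarly for the other pairs.

Write $\bar f(Z)=E[f(X)|Z]$. The vectors $V_{ZX}S_Xf$ and $S_Z\bar f$ both lie in $\mathcal K_Z=\mathcal R(S_Z)$. Their inner products with any $S_Zh$ are $\mathrm{Cov}[f(X),h(Z)]$ and $\mathrm{Cov}[\bar f(Z),h(Z)]$, which agree. Hence $V_{ZX}S_Xf=S_Z\bar f$. By Eq. (4), the left side of Eq. (3) is now $\mathrm{Cov}[f(X)-\bar f(Z),g(Y)]$, which equals the right side. $\square$

The isometry in the lemma is the familiar one from polar decomposition. Isometries of this kind underlie the canonical and partial canonical correlation analysis of processes [3, 10]. Identities like Eq. (3) for RKHS functions appear in [6, 7].

### 2.3 The kernel-free formula

As in [8], $Q=E_Z[P_{X|Z}\otimes P_{Y|Z}]$ denotes the probability on $\mathcal X\times\mathcal Y$ with

$$Q(A\times B)=E\big[E[\chi_A(X)|Z]\,E[\chi_B(Y)|Z]\big].$$

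Reference measures are $\sigma$-finite as usual, and the integrands below are read as zero where $p_Xp_Y=0$. The next statement is Theorem 4 of [8], with one hypothesis weakened: there $V_{YX}$ and $V_{YZ}V_{ZX}$ are both assumed Hilbert-Schmidt, whereas we assume this only of their difference.

**Theorem 2.** *Assume (A-1). Let $P_{XY}$ and $Q$ have densities $p_{XY}$ and $p_{X\perp\!\!\!\perp Y|Z}$ with respect to $\mu_{\mathcal X}\times\mu_{\mathcal Y}$, and let $p_X,p_Y$ be the marginal densities. Suppose that $\mathcal H_{\mathcal Z}+\mathbb R$ is dense in $L^2(P_Z)$, that $(\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y})+\mathbb R$ is dense in $L^2(\pi)$, and that $V_{YX|Z}$ is Hilbert-Schmidt. Then*

$$\|V_{YX|Z}\|_{HS}^2=\iint\left(\frac{p_{XY}(x,y)-p_{X\perp\!\!\!\perp Y|Z}(x,y)}{p_X(x)p_Y(y)}\right)^2p_X(x)p_Y(y)\,d\mu_{\mathcal X}d\mu_{\mathcal Y}.\tag{5}$$

*In particular, when there is no conditioning variable,*

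$$\|V_{YX}\|_{HS}^2=\iint\left(\frac{p_{XY}(x,y)}{p_X(x)p_Y(y)}-1\right)^2p_X(x)p_Y(y)\,d\mu_{\mathcal X}d\mu_{\mathcal Y}.\tag{6}$$

*Proof.* We first check (A-2). By (A-1), $\mathcal H_{\mathcal X}\otimes\mathcal H_{\mathcal Y}$ maps continuously into $L^2(\pi)$, so the constants and the products $f(x)g(y)$ of RKHS functions span a dense subspace of $L^2(\pi)$. If $u\in L^2(P_X)$ is orthogonal to $\mathcal H_{\mathcal X}+\mathbb R$, then $(x,y)\mapsto u(x)$ is orthogonal to that subspace, and so $u=0$. The same argument applies to $Y$.

Take any CONSs $\{\phi_i\}$ of $L^2_0(P_X)$ and $\{\psi_j\}$ of $L^2_0(P_Y)$, and set

$$v_{ij}=\langle S_Y\psi_j,V_{YX|Z}S_X\phi_i\rangle,\qquad w(x,y)=\sum_{i,j}v_{ij}\,\phi_i(x)\psi_j(y).$$

By Lemma 1, $\{S_X\phi_i\}$ and $\{S_Y\psi_j\}$ are CONSs of $\mathcal K_X$ and $\mathcal K_Y$, so $\sum v_{ij}^2=\|V_{YX|Z}\|_{HS}^2<\infty$. Since the products $\phi_i\psi_j$ are orthonormal, the series converges in $L^2(\pi)$ and

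$$\int w^2\,d\pi=\|V_{YX|Z}\|_{HS}^2.\tag{7}$$

As $S_X$ annihilates constants, $S_X\chi_A=\sum_i(\chi_A,\phi_i)S_X\phi_i$, and similarly for $S_Y\chi_B$. For every measurable rectangle, Eq. (3) therefore gives

$$\int_{A\times B}w\,d\pi=\sum_{i,j}v_{ij}(\chi_A,\phi_i)(\chi_B,\psi_j)=\langle S_Y\chi_B,V_{YX|Z}S_X\chi_A\rangle=P_{XY}(A\times B)-Q(A\times B).\tag{8}$$

Finite signed measures that agree on rectangles are equal. Hence $w\,p_Xp_Y=p_{XY}-p_{X\perp\!\!\!\perp Y|Z}$ almost everywhere, and Eq. (7) is Eq. (5). For Eq. (6), take $Z$ constant, so that $V_{ZX}=O$ and $Q=\pi$. $\square$

We compare this with the argument presented in [8, Section 2.3]; we have not consulted the supplement to that paper. Four parts of that argument are no longer needed.

* The bases are arbitrary. Compactness of the covariance operators, their diagonalization, and the treatment of zero eigenvalues play no role.
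* The products $\phi_i\psi_j$ need only be orthonormal. No completeness on the product space has to be shown, and no constant functions have to be adjoined and then subtracted.
* The single calculation (8) replaces three separate evaluations of series.
* Applying Parseval's equality to a density ratio requires first knowing that the ratio lies in $L^2(\pi)$, which is not a hypothesis. Here $w$ is square integrable by construction.

The series for $w$ is the textbook way to attach an integral kernel to a Hilbert-Schmidt operator [13, Section VI.6]. Testing on indicators is likewise a standard step in characterizing independence; see [15, Appendix A] for a recent instance.

The same reasoning removes the remaining Hilbert-Schmidt hypothesis.

**Corollary 3.** *Under (A-1) and (A-2), $V_{YX|Z}$ is Hilbert-Schmidt if and only if some $w\in L^2(\pi)$ satisfies $\int_{A\times B}w\,d\pi=P_{XY}(A\times B)-Q(A\times B)$ for all measurable rectangles. In that case Eq. (7) holds. If the densities exist, Eq. (5) always holds, with both sides possibly infinite.*

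*Proof.* Eqs. (7) and (8) were derived without densities, and they give necessity and the norm. Conversely, suppose that $w$ exists. The bounded bilinear forms $\int wfg\,d\pi$ and $\langle S_Yg,V_{YX|Z}S_Xf\rangle$ agree on indicators by Eq. (3), and hence everywhere. Thus $v_{ij}=(w,\phi_i\psi_j)$, and Bessel's inequality gives $\sum v_{ij}^2<\infty$.

Finally, $P_{XY}$ and $Q$ have marginals $P_X$ and $P_Y$, so both vanish on $\{p_Xp_Y=0\}$. If the right side of Eq. (5) is finite, the ratio in its integrand is therefore such a $w$. $\square$

### 2.4 Consistency of the empirical operators

The formula is accompanied in [8] by a consistency result, which also has a short proof. Let $\widehat\Sigma_{YX}$ be the operator (1) for the empirical law of an i.i.d. sample of size $n$. For $\varepsilon_n>0$, put $T_X=\Sigma_{XX}+\varepsilon_nI$ and $\widehat T_X=\widehat\Sigma_{XX}+\varepsilon_nI$, and define

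$$\widehat V_{YX}=\widehat T_Y^{-1/2}\widehat\Sigma_{YX}\widehat T_X^{-1/2},\qquad\widehat V_{YX|Z}=\widehat V_{YX}-\widehat V_{YZ}\widehat V_{ZX}.$$

**Theorem 4.** *Let $1<q\le2$. Assume that the RKHSs are separable, that $k_{\mathcal X}(X,X)$, $k_{\mathcal Y}(Y,Y)$, $k_{\mathcal Z}(Z,Z)$ have finite $q$-th moments, and that $V_{YX},V_{YZ},V_{ZX}$ are Hilbert-Schmidt. If $\varepsilon_n\to0$ and $n^{1-1/q}\varepsilon_n\to\infty$, then $\widehat V_{YX}\to V_{YX}$ and $\widehat V_{YX|Z}\to V_{YX|Z}$ in HS norm, in probability.*

*Proof.* Let $\xi_i$ and $\eta_i$ be $k_{\mathcal X}(\cdot,X_i)$ and $k_{\mathcal Y}(\cdot,Y_i)$ minus their expectations, with sample means $\bar\xi$ and $\bar\eta$. Put $W_i=\eta_i\otimes\xi_i-\Sigma_{YX}$. Then $\widehat\Sigma_{YX}-\Sigma_{YX}=\frac1n\sum_iW_i-\bar\eta\otimes\bar\xi$, and the last term is $O_p(1/n)$ in HS norm. The $W_i$ are i.i.d. and centered, and $E\|W_1\|_{HS}^q<\infty$ by the Cauchy-Schwarz inequality. Symmetrization and Jensen's inequality give

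$$E\Big\|\sum_iW_i\Big\|_{HS}^q\le2^qE\Big(\sum_i\|W_i\|_{HS}^2\Big)^{q/2}\le2^qn\,E\|W_1\|_{HS}^q .$$

Hence, for every pair of variables, equal or not,

$$\|\widehat\Sigma_{YX}-\Sigma_{YX}\|_{HS}=O_p(n^{1/q-1})=o_p(\varepsilon_n).\tag{9}$$

With $D_X=\widehat T_X^{-1/2}T_X^{1/2}$, we have the factorization

$$\widehat V_{YX}=D_Y\big(T_Y^{-1/2}\widehat\Sigma_{YX}T_X^{-1/2}\big)D_X^*.$$

The covariance operators are compact, so $T_X$ and $\widehat T_X$ have eigenbases $\{e_j\}$ and $\{\hat e_i\}$, with eigenvalues $t_j,\hat t_i\ge\varepsilon_n$. Between these bases, $D_X-I$ has entries $\big((t_j/\hat t_i)^{1/2}-1\big)\langle\hat e_i,e_j\rangle$, and $T_X-\widehat T_X$ has entries $(t_j-\hat t_i)\langle\hat e_i,e_j\rangle$. From $|\sqrt r-1|\le|r-1|$ and Eq. (9),

$$\|D_X-I\|_{HS}\le\varepsilon_n^{-1}\|\widehat\Sigma_{XX}-\Sigma_{XX}\|_{HS}=o_p(1),$$

and likewise for $D_Y$.

By Eq. (9) again, the middle factor is within $o_p(1)$ of $T_Y^{-1/2}\Sigma_{YX}T_X^{-1/2}$ in HS norm. Take eigenbases of $\Sigma_{XX}$ and $\Sigma_{YY}$, with eigenvalues $\lambda_i$ and $\nu_j$. The entries of the last operator are those of $V_{YX}$ multiplied by

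$$\big(\lambda_i/(\lambda_i+\varepsilon_n)\big)^{1/2}\big(\nu_j/(\nu_j+\varepsilon_n)\big)^{1/2}\in[0,1].$$

This factor tends to $1$ unless $\lambda_i\nu_j=0$, in which case the entry of $V_{YX}$ is zero. By dominated convergence the middle factor tends to $V_{YX}$, and so does $\widehat V_{YX}$. The conditional statement follows because multiplication is continuous in HS norm. $\square$

The choice $q=3/2$ gives the condition $n\varepsilon_n^3\to\infty$ of [8, Theorem 5]. That theorem is stated under (A-1) alone, but Section 3 shows that no moment of order below $3/2$ suffices. For bounded kernels, $q=2$ gives the weaker requirement $n\varepsilon_n^2\to\infty$.

The split into sampling and regularization errors follows [5]. The factorization replaces the comparison of $3/2$ powers of operators used in [5, 9]. Relative comparisons of regularized covariances are familiar from ridge regression [2], and the entrywise estimate is the usual argument for Lipschitz bounds in HS norm [11].

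## 3 Examples

Two examples mark the scope of the results.

**Extended variables.** The measure $I^{COND}$ of [8] is $\|V_{\ddot Y\ddot X|Z}\|_{HS}^2$, where $\ddot X=(X,Z)$ and $\ddot Y=(Y,Z)$. Section 2 concerns arbitrary triples, so it applies to $(\ddot X,\ddot Y,Z)$. Assume (A-1) and (A-2) for this triple, and let $Z$ be an atomless variable in $\mathbb R^m$. Suppose that $I^{COND}$ is finite, and take $w$ from Corollary 3.

For disjoint rational boxes $C$ and $C'$, the right side of Eq. (8) vanishes whenever $A\subset\mathcal X\times C$ and $B\subset\mathcal Y\times C'$. So $w=0$ almost everywhere on $(\mathcal X\times C)\times(\mathcal Y\times C')$. Countably many such sets cover $\{z\ne z'\}$, which has probability one under $P_{\ddot X}\otimes P_{\ddot Y}$. In this setting, the population value of $I^{COND}$ is therefore either $0$ or $\infty$.

**A heavy-tailed kernel.** Fix $1\le q<3/2$. Choose $a\in(2/3,1/q)$, and then $b\in(2/3,1)$ with $ab>2/3$. Let $J$ be a positive integer variable with $P(J\ge j)=1/j$. Put $X=sJ$ and $Y=s'J$, where $s,s'$ are fair signs and $s,s',J$ are independent. For both variables use the kernel

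$$k(x,x')=\begin{cases}\mathrm{sgn}(xx')\,|x|^a&\text{if }|x|=|x'|,\\0&\text{otherwise.}\end{cases}$$

Then $E[k(X,X)^q]=E[J^{aq}]<\infty$. Every function in the RKHS is odd, so $\Sigma_{YX}=O$ and $V_{YX}=O$.

With probability tending to one, $M=\max_{i\le n}J_i$ is at least $n^b$ and is attained only once. Indeed, $P(M<n^b)=(1-1/\lceil n^b\rceil)^n\to0$, and a tie at a value of at least $n^b$ has probability at most $n^2\sum_{j\ge n^b}j^{-4}\to0$.

On this event, the unit vector $f=M^{-a/2}k(\cdot,M)$ is nonzero at only one observation. The empirical variances of $f(X)$ and $f(Y)$, and the absolute value of their empirical covariance, all equal $\gamma_n=M^a(n-1)/n^2$. Hence

$$\gamma_n=\big|\langle\widehat T_Y^{1/2}f,\widehat V_{YX}\widehat T_X^{1/2}f\rangle\big|\le\|\widehat V_{YX}\|\,(\gamma_n+\varepsilon_n).$$

For $\varepsilon_n=n^{-1/3}\log n$ we have $\varepsilon_n\to0$ and $n\varepsilon_n^3\to\infty$, while $\gamma_n/\varepsilon_n\to\infty$ because $ab>2/3$. Thus $\|\widehat V_{YX}-V_{YX}\|_{HS}\ge1-o_p(1)$, and consistency fails.

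## 4 Concluding remarks

The kernel-free formula rests on two facts: $\Sigma_{XX}^{1/2}$ turns covariance into an inner product, and a measure on a product space is determined by its values on rectangles. The kernels enter only through the isometries $S_X$ and $S_Y$, since the right side of Eq. (3) does not involve them. Consequently, under (A-1) and (A-2), the operator norm of $V_{YX|Z}$ is also independent of the kernels, as are all its nonzero singular values when it is compact. The approximation error caused by regularization does depend on the kernels, and our results give no rate for it.
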